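\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dt}{\Delta t}
\newcommand{\xn}{\boldsymbol{x}}
\newcommand{\xb}{\overline{\boldsymbol{x}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Deep residual networks as It\^o processes:\\
a short proof of the diffusion limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If its Gaussian parameters are scaled down with depth, a residual network of
fixed width converges to a diffusion process. Peluchetti and Favaro obtained
this theorem from the general theory of diffusion approximation for Markov
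chains. We prove it directly. Between its layers the network can be filled in
so that it is exactly an It\^o process, whose coefficients are those of the
limit evaluated at a nearby point. One stopped expectation bound then gives
convergence. The argument needs no tightness, no Taylor expansion and no moment
bounds on the network. It removes the growth conditions on the activation
function, yields convergence in probability jointly over several inputs, and
covers explosive limits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large neural networks with random parameters are often studied through the
stochastic processes to which they converge. Increasing the width leads to
Gaussian processes \citep{neal}. Increasing the depth, with the law of each
layer held fixed, tends to erase the input \citep{schoenholz}. \citet{pf20}
showed that this degeneracy is avoided by residual networks (ResNets) whose
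parameters are increments of Brownian motions (BMs) with drift. Their main
result, Theorem~3.1 of that paper, says that the layers converge in law to the
solution of a stochastic differential equation (SDE).

Because the activation function acts on the noise, the network is not an Euler
scheme for this SDE. Two ways around this difficulty are in the literature. The
original proof expands the activation, bounds the remainders through Gaussian
exponential moments, and computes three infinitesimal moments of a layer. It
then invokes a diffusion approximation theorem \citep{nelson,sv}, which rests
on tightness and martingale problems. \citet{cohen} and \citet{cont} instead
couple the network with its limit. They adapt the mean-square analysis of Euler
schemes, estimating the additional remainders and assuming moment bounds that
are uniform in depth.

In this paper we use the same coupling, but we never separate a layer into a
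main term and a remainder. The proof has three steps: i) let the pre-activation
of each layer grow continuously from zero, which makes the network an It\^o
process; ii) stop before any relevant quantity becomes large; iii) apply
It\^o's formula to the squared error. It\^o's formula inside a layer already
appears in \citet{cohen}, and the last step is in the manner of \citet{krylov}.
Our contribution is the observation that the formula from step i), left
unexpanded, can be fed directly into step iii). The only smallness required is
then supplied by the uniform continuity of Brownian paths.

Section~\ref{sec:prelim} lists the textbook facts that we use.
Section~\ref{sec:main} states the results and Section~\ref{sec:disc} discusses
them. The appendices contain the proofs, an example on explosion, and further
comments on related work.

\emph{Notation}: $\norm{\cdot}$ is the Euclidean norm of a vector or the
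Frobenius norm of a matrix; $A^\top$, $A^+$, $\diag A$ and $\vect A$ are the
transpose, the Moore--Penrose inverse, the diagonal vector and the stacked
columns of $A$; $\otimes$ is the Kronecker product; scalar functions act on
vectors entry by entry; $\mathcal D$ is the Skorohod space of c\`adl\`ag paths
from $[0,T]$ to $\R^D$. All BMs are standard, and filtrations satisfy the usual
conditions.

\section{Preliminaries}\label{sec:prelim}

Consider an SDE in $\R^D$ driven by a BM $\beta$,
\begin{equation}\label{eq:generic}
  dx_t=f(x_t)\,dt+g(x_t)\,d\beta_t ,
\end{equation}
with $x_0$ measurable at time $0$. Solutions are understood up to explosion.
Thus $x$ is continuous and adapted and satisfies \eqref{eq:generic} on
$[0,\zeta)$, where
\[
  \tau_R=\inf\{t:\norm{x_t}\ge R\},\qquad
  \zeta=\lim_{R\uparrow\infty}\tau_R ,
\]
and $\tau_R<\zeta$ for all $R$ whenever $\zeta<\infty$. For a weak solution,
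the filtered space and the BM may be chosen freely. We use the classical
well-posedness theorem \citep[Chapter~IV, Sections~1--3]{iw}.

\begin{theorem}\label{thm:ito}
If $f$ and $g$ are locally Lipschitz, then for any given $\beta$ and $x_0$
equation \eqref{eq:generic} has a unique solution. Its law depends only on $f$,
$g$ and the law of $x_0$.
\end{theorem}

Apart from this theorem, the convergence proof uses only It\^o's formula and
the fact that a stochastic integral of a bounded integrand has mean zero. To
rewrite the limit with a $D$-dimensional noise we also use L\'evy's
characterization: a continuous local martingale that starts at $0$ and has
covariation matrix $tI$ is a BM.

\section{Residual network diffusions}\label{sec:main}

\subsection{Residual blocks, parameters and activations}

Fix a width $D$ and a horizon $T>0$. For depth $L$ let $\Dt=T/L$, and write
$\Delta W_t=W_{t+\Dt}-W_t$, and likewise for other processes. The ResNet is
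\begin{equation}\label{eq:resnet}
  \xn_{t+\Dt}=\xn_t+\phi\big(\Delta W_t\,\psi(\xn_t)+\Delta b_t\big),
  \qquad t=0,\Dt,\dots,T-\Dt .
\end{equation}
Its step interpolation is $\xb_t=\xn_{\underline t}$, where
$\underline t=\Dt\lfloor t/\Dt\rfloor$.

\begin{assumption}[Parameters and input]\label{ass:par}
For independent BMs $B^W$ in $\R^{D\times D}$ and $B^b$ in $\R^D$,
\[
  \vect W_t=t\vect\mu^W+\sigma^W\vect B^W_t,\qquad
  b_t=t\mu^b+\sigma^bB^b_t ,
\]
where $\mu^W\in\R^{D\times D}$, $\mu^b\in\R^D$,
$\sigma^W\in\R^{D^2\times D^2}$ and $\sigma^b\in\R^{D\times D}$ are arbitrary.
The input $\xn_0$ is the same for all $L$ and is independent of these BMs.
\end{assumption}

\begin{assumption}[Activation functions]\label{ass:act}
$\phi\in C^3(\R)$, $\phi(0)=0$, and $\psi:\R\to\R$ is locally Lipschitz.
\end{assumption}

\citet{pf20} require in addition that $\psi\in C^2(\R)$, that $\phi''$ and
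$\phi'''$ grow at most exponentially, and that a random input be square
integrable.

Collect all the noise in the BM $\beta=(\vect B^W,B^b)$, of dimension $D^2+D$.
For $x\in\R^D$,
\begin{equation}\label{eq:mG}
  W_t\psi(x)+b_t=m(x)\,t+G(x)\beta_t ,
\end{equation}
where $m(x)=\mu^W\psi(x)+\mu^b$ and
$G(x)=\big[(\psi(x)^\top\otimes I)\sigma^W,\ \sigma^b\big]$ are locally
Lipschitz. The matrix $V(x)=G(x)G(x)^\top$ is the covariance of
$(\Delta W_t\psi(x)+\Delta b_t)/\sqrt{\Dt}$. It is denoted by
$\mathbb V[\varepsilon^W_t\psi(x)+\varepsilon^b_t]$ in \citet{pf20}.

\subsection{Diffusion limits}

The limit found by \citet{pf20} is
\begin{equation}\label{eq:sdeV}
  dx_t=\Big(\phi'(0)m(x_t)+\tfrac12\phi''(0)\diag V(x_t)\Big)dt
       +\phi'(0)V(x_t)^{1/2}\,dB_t ,
\end{equation}
with $B$ a $D$-dimensional BM. The version driven by the network's own noise,
which appears in their Corollary~3.1, is
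\begin{equation}\label{eq:sdeG}
  dx_t=\Big(\phi'(0)m(x_t)+\tfrac12\phi''(0)\diag V(x_t)\Big)dt
       +\phi'(0)G(x_t)\,d\beta_t .
\end{equation}
Both start from $\xn_0$. From now on $x$ is the solution of \eqref{eq:sdeG}
given by Theorem~\ref{thm:ito}, with exit times $\tau_R$ and explosion time
$\zeta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:par} and~\ref{ass:act} hold.
\begin{enumerate}
\item[(a)] For every $R>0$,
  $\ \sup_{t\le T\wedge\tau_R}\norm{\xb_t-x_t}\to0$ in probability as
  $L\to\infty$.
\item[(b)] Equation \eqref{eq:sdeV} has a weak solution, and every weak
  solution has the law of $x$.
\item[(c)] If $\zeta>T$ almost surely, then
  $\sup_{t\le T}\norm{\xb_t-x_t}\to0$ in probability. In particular, $\xb$
  converges in law in $\mathcal D$ to the solution of \eqref{eq:sdeV}.
\end{enumerate}
\end{theorem}

Part (c) is the theorem of Peluchetti and Favaro whenever the limit is an
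element of $\mathcal D$. As they point out, the assumptions also allow the
limit to explode. Part (a) covers that case, and it can be restated as
convergence in law. Adjoin to $\mathcal D$ a point $\partial$, standing for an
exploded path, with basic neighborhoods
$\{\partial\}\cup\{z\in\mathcal D:\sup_t\norm{z_t}>M\}$, $M>0$.

\begin{corollary}\label{cor:explosive}
Under Assumptions~\ref{ass:par} and~\ref{ass:act}, in probability,
\[
  \sup_{t\le T}\norm{\xb_t-x_t}\to0\ \text{ on }\{\zeta>T\},\qquad
  \sup_{t\le T}\norm{\xb_t}\to\infty\ \text{ on }\{\zeta\le T\}.
\]
Hence $\xb$ converges in law in $\mathcal D\cup\{\partial\}$ to the solution of
\eqref{eq:sdeV}, identified with $\partial$ if it explodes by time $T$.
\end{corollary}

The joint limit over several inputs requires no further estimate.

\begin{corollary}\label{cor:multi}
Feed inputs $\xn^{(1)}_0,\dots,\xn^{(N)}_0$, jointly independent of $\beta$, to
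the same network. The convergences above hold for
$(\xb^{(1)},\dots,\xb^{(N)})$, with limit $(x^{(1)},\dots,x^{(N)})$, where each
$x^{(i)}$ solves \eqref{eq:sdeG} from $\xn^{(i)}_0$ with the same $\beta$. Here
$\tau_R$ and $\zeta$ refer to the joint process.
\end{corollary}

\subsection{Qualitative properties}

\emph{Origin of the drift:} within a layer the pre-activation $h$ is a BM with
drift, started at $0$. It\^o's formula for $\phi(h)$ involves $\phi'(h)$ and
$\frac12\phi''(h)$. Equation \eqref{eq:sdeG} is that formula at $h=0$.

\emph{Tails of the activation:} the proof evaluates $\phi$ and its derivatives
only at small pre-activations. This is why no growth condition is needed.

\emph{Longer horizons:} the proof does not use the relation $T=L\Dt$. If
\eqref{eq:resnet} is continued indefinitely and $\zeta=\infty$ almost surely,
then $\xb\to x$ in probability, uniformly on every bounded interval. This gives
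convergence in law in the Skorohod space over $[0,\infty)$.

\emph{After explosion:} one cannot strengthen Corollary~\ref{cor:explosive} by
setting $x_t=\infty$ for $t\ge\zeta$ and asking the network to follow.
Appendix~\ref{app:example} gives a counterexample that satisfies all the
assumptions of \citet{pf20}.

\section{Discussion}\label{sec:disc}

We have derived the diffusion limit of shallow-block ResNets from an identity,
\eqref{eq:exact} below, and one expectation bound, \eqref{eq:super}. The
identity replaces the computation of infinitesimal moments and the control of
remainders. The bound replaces the diffusion approximation theorem. Since the
error is stopped when it first reaches a given level, Markov's inequality
already controls its supremum, and no maximal inequality is needed.

The structure of the layer enters only through the local Lipschitz continuity
of $m$ and $G$. The method does rely on the parameters being increments of a
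continuous process, as they are in the theorem. General finite-variance
parameters would require a further argument.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $x,h\in\R^D$ define
\[
  \mu(x,h)_d=\phi'(h_d)\,m(x)_d+\tfrac12\phi''(h_d)\,V(x)_{d,d},\qquad
  \sigma(x,h)_{d,j}=\phi'(h_d)\,G(x)_{d,j}.
\]
These functions are locally Lipschitz in $(x,h)$, and \eqref{eq:sdeG} reads
$dx_t=\mu(x_t,0)\,dt+\sigma(x_t,0)\,d\beta_t$.

\emph{i) Filling in the layers.} Put
\[
  h_t=m(\xb_t)(t-\underline t)+G(\xb_t)(\beta_t-\beta_{\underline t}),\qquad
  y_t=\xb_t+\phi(h_t).
\]
At a grid point $y$ equals $\xn$, because $\phi(0)=0$. So does its left limit,
by \eqref{eq:resnet} and \eqref{eq:mG}. Hence $y$ is continuous. On each grid
interval $\xb$ is constant and is known at the left endpoint, so It\^o's
formula for $\phi(h_t)$ gives
\begin{equation}\label{eq:exact}
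  dy_t=\mu(\xb_t,h_t)\,dt+\sigma(\xb_t,h_t)\,d\beta_t,\qquad y_0=x_0 .
\end{equation}

\emph{ii) Stopping.} Fix $\varepsilon,\delta\in(0,1)$ and let
$\Dt\le\varepsilon$. The constants $C$ and $K$ below may depend on $R$, but not
on $L$, $\varepsilon$ or $\delta$. Consider the continuous adapted processes
\[
  u_t=y_t-x_t,\qquad
  w_t=\sup\{\norm{\beta_s-\beta_r}:0\le r\le s\le t,\ s-r\le\Dt\},
\]
and the stopping time
\[
  \tau=T\wedge\tau_R\wedge
  \inf\{t:\norm{u_t}\ge\delta\text{ or }w_t\ge\varepsilon\}.
\]
For $0<t\le\tau$ we have $\norm{x_t}\le R$,
$\norm{\xb_t}=\norm{y_{\underline t}}\le R+1$ and $w_t\le\varepsilon$.
Therefore $\norm{h_t}\le C\varepsilon$ and $\norm{\phi(h_t)}\le C\varepsilon$.
Since $\xb_t-x_t=u_t-\phi(h_t)$, after enlarging $C$,
\begin{equation}\label{eq:close}
  \norm{\xb_t-x_t}+\norm{h_t}\le\norm{u_t}+C\varepsilon
  \qquad(0\le t\le\tau).
\end{equation}

\emph{iii) The squared error.} By \eqref{eq:exact},
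$du_t=p_t\,dt+q_t\,d\beta_t$ with
\[
  p_t=\mu(\xb_t,h_t)-\mu(x_t,0),\qquad q_t=\sigma(\xb_t,h_t)-\sigma(x_t,0).
\]
For $0<t\le\tau$ these arguments lie in a fixed compact set, on which $\mu$ and
$\sigma$ are Lipschitz. By \eqref{eq:close}, $\norm{p_t}$ and $\norm{q_t}$ are
then at most a constant times $\varepsilon+\norm{u_t}$. Thus, for some $K>0$,
\[
  2u_t^\top p_t+\norm{q_t}^2\le K\big(\varepsilon^2+\norm{u_t}^2\big).
\]
By It\^o's formula the left side is the drift of $\norm{u_t}^2$. So up to time
$\tau$ the process $e^{-Kt}(\varepsilon^2+\norm{u_t}^2)$ has nonpositive drift,
and its stochastic integrand $2e^{-Kt}u_t^\top q_t$ is bounded. As $u_0=0$,
\begin{equation}\label{eq:super}
  \E\big[e^{-K\tau}\big(\varepsilon^2+\norm{u_\tau}^2\big)\big]
  \le\varepsilon^2 .
\end{equation}
If $\norm{u_\tau}<\delta$ and $w_T<\varepsilon$, then $\tau=T\wedge\tau_R$, and
\eqref{eq:close} bounds $\norm{\xb_t-x_t}$ by $\delta+C\varepsilon$ up to that
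time. Markov's inequality and \eqref{eq:super} therefore give
\[
  \Pr\Big(\sup_{t\le T\wedge\tau_R}\norm{\xb_t-x_t}>\delta+C\varepsilon\Big)
  \le\frac{e^{KT}\varepsilon^2}{\delta^2}+\Pr(w_T\ge\varepsilon).
\]
The last term vanishes as $L\to\infty$, because $\beta$ is uniformly continuous
on $[0,T]$. Letting $L\to\infty$ and then $\varepsilon\downarrow0$ shows that
the supremum exceeds $2\delta$ with probability tending to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
This is the standard change of square root (cf.\ \citealp[Section~4.5]{sv}),
which we include for completeness. Let $S$ and $\tilde S$ be the diffusion
coefficients of \eqref{eq:sdeV} and \eqref{eq:sdeG}, in either order. Then
$SS^\top=\tilde S\tilde S^\top$, so $S$ and $\tilde S$ have the same range. The
Borel function $Q=\tilde S^+S$ thus satisfies $\tilde SQ=S$. Moreover
$P=QQ^\top=\tilde S^+\tilde S$ is an orthogonal projection, and
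$\tilde S(I-P)=0$.

Let $z$ solve the equation with coefficient $S$, driven by a BM $Z$. Evaluate
$Q$ and $P$ at $z_t$, and set them to $0$ after explosion. With an independent
BM $Z'$ on an extension of the space, put
\[
  d\tilde Z=Q\,dZ+(I-P)\,dZ',\qquad \tilde Z_0=0 .
\]
Its covariation is $(P+I-P)\,dt=I\,dt$, so $\tilde Z$ is a BM. Also
$\tilde S\,d\tilde Z=S\,dZ$, so $z$ solves the other equation, driven by
$\tilde Z$. The two equations therefore have the same solution laws, and
Theorem~\ref{thm:ito} applied to \eqref{eq:sdeG} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and
Corollary~\ref{cor:explosive}]
By (a), for all $\delta,R>0$,
\[
  \limsup_{L\to\infty}
  \Pr\Big(\zeta>T,\ \sup_{t\le T}\norm{\xb_t-x_t}>\delta\Big)
  \le\Pr(\tau_R\le T<\zeta),
\]
and the right side tends to $0$ as $R\uparrow\infty$. Uniform convergence
implies Skorohod convergence, so together with (b) this proves (c).

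On $\{\zeta\le T\}$ we have $\tau_R<T$ and $\norm{x_{\tau_R}}\ge R$. Hence (a)
gives $\Pr(\zeta\le T,\ \sup_{t\le T}\norm{\xb_t}\le R-1)\to0$ for every $R$.
Both limits in the corollary follow. Every subsequence has a further
subsequence along which they hold almost surely, so that $\xb\to x$ almost
surely in $\mathcal D\cup\{\partial\}$. Bounded convergence and (b) give the
convergence in law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Stack the $N$ states into one vector of $\R^{ND}$, and stack the vectors
$m(x^{(i)})$ and the matrices $G(x^{(i)})$ in the same way. The stacked $m$ and
$G$ are locally Lipschitz, which is the only property of them used above.
\end{proof}

\section{An additional example}\label{app:example}

This example is not needed for the proofs. It shows that the network may return
to a bounded set after its limit has exploded. Take $D=1$, $T=7$, $\xn_0=0$,
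$\mu^W=1$, all other parameters zero, and $\phi(h)=h-h^2$. A layer adds
$\phi(\Dt\,\psi(x))$ to the state $x$, and the limit is $\dot x=\psi(x)$.

We construct smooth nondecreasing functions $\psi_0\le\psi_1\le\cdots$, with
$\psi_k$ equal to a constant $c_k\ge2^k$ on $[k,\infty)$. Let $\psi_0$ vanish
on $(-\infty,-1]$, with $c_0=1$. Given $\psi_k$, pick a depth $L_k\ge14c_k$, so
that $c_k\Dt\le1/2$, and run the network with $\psi_k$. For $0\le j\le k$, each
step from $[j,j+1)$ lies between $c_j\Dt/2$ and $1/4$. The time spent in that
interval is thus at most $2/c_j+\Dt\le3/c_j$. So the network reaches
$[k+1,k+5/4)$ by time $6$, from a point $a_k\in[k+3/4,k+1)$.

Define $c_{k+1}>0$ by $\phi(c_{k+1}\Dt)=-(k+3)$. Then $c_{k+1}>1/\Dt\ge2c_k$.
Let $\psi_{k+1}$ agree with $\psi_k$ on $(-\infty,a_k]$ and rise smoothly to
the value $c_{k+1}$ on $[k+1,\infty)$.

The limit $\psi=\lim_k\psi_k$ is smooth and agrees with $\psi_{k+1}$ on
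$(-\infty,k+7/4]$. With this $\psi$, the network of depth $L_k$ follows the
same path into $[k+1,k+5/4)$. Its next step takes it to $[-2,-7/4)$, where
$\psi=0$, and it stays there. Hence $|\xb_T|\le2$ along $L_k\to\infty$,
although the limit explodes by time $\sum_j1/c_j\le2<T$.

\section{Related work}\label{app:related}

The model and the limits \eqref{eq:sdeV} and \eqref{eq:sdeG} are due to
\citet{pf20}. \citet{pf21} extend them to convolutional networks and to
Jacobians, again through diffusion approximation.

The closest proofs to ours are those of \citet{cohen} and \citet{cont}. They
take $\psi$ to be the identity, and they allow more general It\^o processes as
parameters, as well as other scalings. Coupling the network and the SDE through
the parameters, and applying It\^o's formula to the activation within a layer,
both appear in their work. They go on to treat the network as a nonlinear Euler
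scheme, extend the analysis of \citet{hms} to it, and obtain mean-square
convergence under moment assumptions. Such assumptions exclude explosion. In
our argument the factors $\phi'(h_t)$ and $\phi''(h_t)$ stay inside the
coefficients, so a single Lipschitz bound handles both the time discretization
and the nonlinearity.

Viewing an Euler scheme as an SDE with a slightly perturbed argument, and
estimating a stopped, exponentially weighted squared difference, is the method
of \citet{krylov}; see also \citet{gk} and \citet{gyongy}. We borrow this idea
but use none of their theorems. The stability theory of \citet{kp} offers
another general route to limits of this kind, with the convergence argument
carried by the cited theory.

Finally, \citet{marion} and \citet{hayou} obtain SDE limits for ResNets in
which the Gaussian weights act after the activation. Those networks are
ordinary Euler schemes, corresponding to a linear $\phi$ here. For locally
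Lipschitz activations \citet{hayou} also formulates convergence up to exit
times, in the spirit of Theorem~\ref{thm:main}(a).

\end{document}
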